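\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\HH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\ball}{\mathbb B}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Kernel-Free Algorithms for Two Classes of Pair-Monotone Gradient Equations in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Generalized Proximal Point Algorithm can be applied to a nonmonotone operator $F$ once a kernel $v$ making the pair $(F,v)$ monotone has been found. We show that, for an $L$-Lipschitz gradient $F$ on a Hilbert space, there are two basic cases in which the kernel only needs to exist. If $(F,v)$ is strongly monotone for some Lipschitz, possibly nonlinear, kernel, then alternating gradient ascent and descent steps converge linearly to the unique zero. If $(F,v)$ is merely monotone for some bounded, linear, self-adjoint and injective kernel, and a zero lies within distance $R$ of the starting point, then a residual $\epsilon$ is reached with a number of evaluations of $F$ that is polynomial in $LR/\epsilon$. Thus smooth convex--concave saddle problems can be solved without knowing the orthogonal splitting into minimized and maximized variables. Both bounds are independent of the dimension, and both algorithms tolerate small nondiminishing errors. Examples show that no deterministic algorithm has such bounds for nongradient operators, or for merely monotone pairs with nonlinear kernels.
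\end{abstract}

{\bf Keywords.} Pair monotonicity, unknown kernel, saddle points, oracle complexity, nondiminishing errors, R-continuity

{\bf AMS Subject Classification.} 65K05, 65K10, 47H05, 90C47, 90C60

\section{Introduction and Motivation}

Let $\HH$ be a real Hilbert space, and consider the inclusion
\begin{equation}\label{main}
0\in F(x)
\end{equation}
with an operator $F$ that need not be monotone. The approach of \cite{acl,LDT} looks for a {\it kernel} $v:\HH\to\HH$ such that the pair $(F,v)$ is monotone (Definition~\ref{mono}). It then iterates the warped resolvent \cite{bc}, which gives the {\it Generalized Proximal Point Algorithm}
\[
(\textbf{GPPA}):\qquad x_{k+1}\in(\gamma F+v)^{-1}\big(v(x_k)\big),\qquad \gamma>0.
\]
Le, Mordukhovich and Th\'era \cite{LMT} proved that $v(x_k)$ converges linearly when the pair is adaptively strongly monotone. For merely monotone pairs they passed to the regularized operator $F+\epsilon v$. Under R-continuity of $F^{-1}$, they showed that the resulting method is stable with respect to errors that are bounded but do not tend to zero.

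These results require a kernel that is known and whose warped resolvent can be computed. This is a real restriction: for single-valued $F$ the choice $v=F$ is always admissible, but then each step inverts $F$. Le, Mazgouri and Th\'era \cite{LMaT} construct kernels for matrices, and locally for smooth maps with an invertible derivative. They describe the general construction problem as open.

We ask whether the construction can be avoided: {\it does the mere existence of a kernel make \eqref{main} efficiently solvable from evaluations of $F$?} As is natural in a Hilbert space, we require bounds that do not depend on the dimension. In general the answer is negative, even for affine $F$ (Example~\ref{ex1}). We obtain two positive answers when
\[
F=\nabla f\quad\text{is $L$-Lipschitz continuous.}
\]
The zeros of $F$ may be saddle points of $f$ of arbitrary index, so descent on $f$ does not in general find them.

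The {\it first result} concerns strongly monotone pairs with an arbitrary Lipschitz kernel. For such pairs there is $\mu>0$ with
\begin{equation}\label{exp}
\|F(x)-F(y)\|\ge\mu\|x-y\|\quad\text{for all }x,y\in\HH.
\end{equation}
Put $\kappa:=L/\mu$. We prove that the {\it Ascent--Descent Algorithm}
\[
(\textbf{ADA}):\qquad y_k=x_k+\frac1{2L}\big(F(x_k)+e_k\big),\qquad
x_{k+1}=y_k-\frac1{2L}\big(F(y_k)+e_k'\big),
\]
with errors $\|e_k\|,\|e_k'\|\le\delta$, satisfies from every starting point
\[
\|F(x_k)\|\le 3\exp\Big(-\frac{k}{128\kappa^2}\Big)\|F(x_0)\|+50\kappa\delta
\]
(Theorem~\ref{lin}). A proximal version applies to set-valued subdifferentials of weakly convex functions (Corollary~\ref{setv}).

The {\it second result}, which takes most of the work, concerns merely monotone pairs. We assume that some bounded, linear, self-adjoint and injective kernel exists. Equivalently, $f$ is convex--concave with respect to an unknown orthogonal decomposition of $\HH$ (Lemma~\ref{hidden}). Now $F$ may equal a nonzero constant on a large region, where (\textbf{ADA}) and gradient descent on $\|F\|^2$ do not move. The regularization $F+\epsilon v$ is not available either. Nevertheless, if a zero lies within a known distance $R$ of the starting point, then
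\[
O\big(M^{15}\log^2(2M)\big),\qquad M:=LR/\epsilon\ge1,
\]
evaluations of $F$ produce a point with $\|F(x)\|\le\epsilon$ (Theorem~\ref{poly}). The evaluations may carry errors up to a constant multiple of $\epsilon M^{-7}$. The bound depends neither on the dimension nor on the conditioning of the kernel. The proof has two ingredients. One is a functional on finite chains of points which, under a growth condition, has no spurious stationary points. The other is a kernel-free substitute for Tikhonov regularization, which supplies this condition.

{\it Earlier work.} For quadratic $f$, methods that do not use the signature of the Hessian are classical \cite{PS}. For nonlinear equations, the usual approach is to minimize $\|F\|^2$; see Polyak \cite{Polyak} and, for saddle problems, Abernethy, Lai and Wibisono \cite{ALW}. It uses the derivative of $F$ and needs $\|F\|^2$ to be smooth, whereas our $F$ need not be differentiable. Merit functions built from the change of $f$ along a gradient step appear in \cite{RCJ}. Shugart and Altschuler \cite{SA} use pairs of steps of opposite signs as a finite-difference substitute for second derivatives. They treat convex--concave problems in which the two groups of variables are given and have separate stepsizes. The idea behind (\textbf{ADA}) is therefore not new. What we add is a Lyapunov argument that needs only \eqref{exp} and Lipschitz continuity.

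When the splitting of a convex--concave problem is known, $O(M)$ evaluations suffice up to a logarithmic factor \cite{Dia}. We are not aware of an earlier dimension-free bound for the whole class when the splitting is unknown. We do not claim that our exponents are optimal.

Section~\ref{s2} collects the definitions and gives two examples that mark the limits of kernel-free methods. Section~\ref{s3} treats strongly monotone pairs, and Section~\ref{s4} treats monotone pairs. Section~\ref{s5} lists the questions that remain.

\section{Preliminaries}\label{s2}

Throughout, $S:=\zer F=F^{-1}(0)$, and $\ball$ is the closed unit ball of $\HH\ne\{0\}$. Products of Hilbert spaces carry their usual Hilbert norm. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\begin{definition}\label{mono}\cite{acl,LDT,LMT}
Let $F,v:\HH\to\HH$. The pair $(F,v)$ is {\sc monotone} if
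\[
\ip{F(x)-F(y)}{v(x)-v(y)}\ge0\quad\text{for all }x,y\in\HH.
\]
Given $\alpha>0$, it is {\sc $\alpha$-strongly monotone} if the left-hand side is always at least $\alpha\|x-y\|^2$. It is {\sc $\alpha$-adaptively strongly monotone} if the left-hand side is always at least $\alpha\|v(x)-v(y)\|^2$.
\end{definition}

\begin{remark}\label{rem1}
By the Cauchy--Schwarz inequality, \eqref{exp} holds with $\mu=\alpha/\ell$ in each of the following cases:
\begin{itemize}
\item $(F,v)$ is $\alpha$-strongly monotone and $v$ is $\ell$-Lipschitz;
\item $(F,v)$ is $\alpha$-adaptively strongly monotone and $\|x-y\|\le\ell\|v(x)-v(y)\|$ for all $x,y$.
\end{itemize}
Conversely, \eqref{exp} says that $(F,F)$ is strongly monotone. For Lipschitz $F$, condition \eqref{exp} is thus equivalent to the existence of a Lipschitz kernel that makes the pair strongly monotone.
\end{remark}

\begin{definition}\cite{L1,LMT}
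Let $S\neq\varnothing$. The mapping $F^{-1}$ is {\sc R-continuous} at $0$ with radius $\sigma>0$ and modulus function $\rho$ if $\rho$ is nondecreasing, $\rho(0^+)=\rho(0)=0$, and
\[
F^{-1}(w)\subset S+\rho(\|w\|)\ball\quad\text{whenever }\|w\|\le\sigma.
\]
It is {\sc globally R-Lipschitz continuous} at $0$ with modulus $1/\mu$ if this holds with $\sigma=\infty$ and $\rho(t)=t/\mu$.
\end{definition}

An {\it evaluation of $F$ with error $\delta$} at a point $x$ returns an arbitrary vector within distance $\delta$ of $F(x)$. Algorithms are deterministic and access $F$ only through evaluations, and we count these evaluations. The next two examples use the resisting-oracle technique of \cite{Nem}. In both, we fix an algorithm that starts at $0$ and makes $N$ exact evaluations, and we regard its output as query number $N+1$.

\begin{example}[the gradient structure is needed]\label{ex1}
Let $n=2N+4$, and let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be an orthonormal basis of $\R^n$, with indices taken modulo $n$. Define
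\[
W\mathbf e_j:=\mathbf e_{j+1},\qquad U\mathbf e_j:=(-1)^j\mathbf e_{-j},\qquad F(x):=Wx-\mathbf e_0.
\]
Then $F$ is $1$-Lipschitz and has a zero of norm $1$. The pair $(F,W)$ is $1$-strongly monotone. Moreover, $U$ is self-adjoint, $U^2=Id$, and $UW$ is skew-adjoint, so $(F,U)$ is monotone.

We choose the basis while the algorithm runs, starting from any unit vector $\mathbf e_0$. At query $t$, we choose $\mathbf e_{2t-1}$ so that the query lies in the span of $\mathbf e_0,\dots,\mathbf e_{2t-1}$, and then choose one further vector $\mathbf e_{2t}$. This determines the answer, and its $\mathbf e_0$-coordinate is $-1$. Hence the output satisfies $\|F(x)\|\ge1$.
\end{example}

\begin{example}[mere monotonicity with a nonlinear kernel is not enough]\label{ex2}
Let $v_0:\R^2\to\R^2$ send
\[
(1,0),\ (2,1),\ (1,2),\ (0,1),\ (-1,-1)\quad\text{to}\quad(-1,0),\ (0,1),\ (1,0),\ (0,-1),\ (-1,-1),
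\]
respectively, and let it be linear on each of the five sectors spanned by cyclically consecutive vectors. It is a bi-Lipschitz bijection. Let $P$ be the projection onto $\R^2_+$. On the five sectors, $Pv_0(s,t)$ equals
\[
(0,t),\qquad \tfrac13(2t-s,\,2s-t),\qquad (s,0),\qquad (0,0),\qquad (0,0).
\]
Thus $Pv_0$ is continuous and piecewise linear with symmetric matrices, so it is the gradient of $z\mapsto\frac12\ip z{Pv_0(z)}$. The Lipschitz gradient $F_0:=Pv_0-(1,0)$ vanishes at $(1,2)$ and equals $(-1,0)$ on the line $t=0$. The pair $(F_0,v_0)$ is monotone because $P$ is monotone.

In $\R^{N+3}$, fix a unit vector $\mathbf e$ and answer every query by $-\mathbf e$. Afterwards, choose a unit vector $\mathbf e'$ orthogonal to $\mathbf e$ and to all $N+1$ queries. Put $F:=F_0\oplus0$ and $v:=v_0\oplus Id$, where the first summand acts on the plane with basis $(\mathbf e,\mathbf e')$. Then $F$ is a gradient consistent with all the answers, and $(F,v)$ is monotone. The Lipschitz constants of $F$, $v$ and $v^{-1}$ are independent of $N$, and $F$ has a zero of norm $\sqrt5$. Yet the output satisfies $\|F(x)\|=1$.
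\end{example}

We shall often use the standard estimate $|f(y)-f(x)-\ip{F(x)}{y-x}|\le\frac L2\|y-x\|^2$, valid for an $L$-Lipschitz gradient $F=\nabla f$.

\section{Linear Convergence of \textbf{(ADA)}}\label{s3}

The proof below rests on one observation: (\textbf{ADA}), read backwards in time, is alternating maximization of the function $f(y)-f(x)-L\|y-x\|^2$.

\begin{theorem}\label{lin}
Suppose that $F=\nabla f$ is $L$-Lipschitz and satisfies \eqref{exp}, and put $\kappa:=L/\mu$. Then the following assertions hold:
\begin{itemize}
\item[(a)] Every sequence generated by \textbf{(ADA)} with $\|e_k\|,\|e_k'\|\le\delta$ satisfies
\[
\|F(x_k)\|\le3\exp\Big(-\frac k{128\kappa^2}\Big)\|F(x_0)\|+50\kappa\delta,\qquad k\ge0.
\]
\item[(b)] The operator $F$ has exactly one zero $x^*$, and $\|x_k-x^*\|\le\|F(x_k)\|/\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The function $E(y,x):=f(y)-f(x)-L\|y-x\|^2$ is $L$-strongly concave in each variable separately. The two steps of (\textbf{ADA}) say that
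\[
\nabla_xE(y_k,x_k)=e_k,\qquad \nabla_yE(y_k,x_{k+1})=-e_k'.
\]
With $t_k:=\|x_{k+1}-x_k\|$, strong concavity gives
\begin{align*}
E(y_k,x_{k+1})&\le E(y_k,x_k)+\delta t_k-\frac L2t_k^2\le E(y_k,x_k)-\frac L4t_k^2+\frac{\delta^2}L,\\
E(y_{k+1},x_{k+1})&\le E(y_k,x_{k+1})+\frac{\delta^2}{2L}.
\end{align*}
Hence $w_k:=2L\,E(y_k,x_k)$ satisfies
\begin{equation}\label{w1}
w_{k+1}\le w_k-\tfrac12L^2t_k^2+3\delta^2.
\end{equation}

Put $s_k:=\|F(x_k)+e_k\|=2L\|y_k-x_k\|$. By \eqref{exp},
\[
2Lt_k=\|F(y_k)-F(x_k)+e_k'-e_k\|\ge\frac{s_k}{2\kappa}-2\delta,
\]
and therefore
\begin{equation}\label{w2}
\tfrac12L^2t_k^2\ge\frac{s_k^2}{64\kappa^2}-\frac{\delta^2}2.
\end{equation}
Expanding $f(y_k)$ at $x_k$ gives $|w_k-s_k^2/2|\le s_k^2/4+\delta s_k$, whence
\begin{equation}\label{w3}
\tfrac18s_k^2-2\delta^2\le w_k\le s_k^2+\delta^2.
\end{equation}

Let $\beta:=1-1/(64\kappa^2)$, and note that $\kappa\ge1$. Inequalities \eqref{w1}--\eqref{w3} yield $w_{k+1}\le\beta w_k+4\delta^2$, so $w_k\le\beta^kw_0+256\kappa^2\delta^2$. Using \eqref{w3} again, we obtain
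\[
s_k^2\le8\beta^ks_0^2+2072\kappa^2\delta^2,\qquad\text{so that}\qquad s_k\le3\beta^{k/2}s_0+46\kappa\delta.
\]
Since $\big|s_k-\|F(x_k)\|\big|\le\delta$ for all $k$, assertion (a) follows.

(b) Run the algorithm with $\delta=0$. Then $F(x_k)\to0$, so $(x_k)$ is a Cauchy sequence by \eqref{exp}, and its limit is a zero. Uniqueness and the distance estimate also follow from \eqref{exp}.
\end{proof}

\begin{remark}
The proof of (a) uses \eqref{exp} only for the pairs $(x_k,y_k)$, which gives a local version. Let $\delta=0$, and suppose that \eqref{exp} holds only on a ball $x^*+r\ball$ around a zero $x^*$. This is the case when $F$ is strongly metrically regular at $x^*$. Then the estimates remain valid if $\|x_0-x^*\|\le r/(7\kappa)$. Indeed, induction gives $\|x_k-x^*\|\le3\kappa\|x_0-x^*\|$, and each half-step multiplies the distance to $x^*$ by at most $3/2$. So the iterates never leave the ball.
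\end{remark}

We next give a set-valued consequence. Let $\varphi:\HH\to(-\infty,\infty]$ be proper and lower semicontinuous, and suppose that $\psi:=\varphi+\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma>0$. Write $\partial\varphi:=\partial\psi-\sigma Id$ and $J:=(Id+\frac1{2\sigma}\partial\varphi)^{-1}$.

\begin{corollary}\label{setv}
Suppose that there is $\mu>0$ with $\|w-w'\|\ge\mu\|x-x'\|$ whenever $w\in\partial\varphi(x)$ and $w'\in\partial\varphi(x')$. Put $\kappa:=1+2\sigma/\mu$. Then $\partial\varphi$ has exactly one zero $x^*$. The iteration
\[
y_k=\tfrac32x_k-\tfrac12(Jx_k+e_k),\qquad x_{k+1}=\tfrac12y_k+\tfrac12(Jy_k+e_k'),\qquad\|e_k\|,\|e_k'\|\le\delta,
\]
satisfies $\|x_k-x^*\|\le3\kappa\exp(-k/(128\kappa^2))\|x_0-x^*\|+50\kappa^2\delta$.
\end{corollary}

\begin{proof}
We have $Jx=\operatorname{prox}_{\psi/\sigma}(2x)$. The proximal mapping of a convex function is a firmly nonexpansive gradient \cite{BC}. Hence $G:=Id-J$ is a $1$-Lipschitz gradient, and it has the same zeros as $\partial\varphi$. Since $2\sigma G(x)\in\partial\varphi(Jx)$, we get
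\[
\|x-x'\|\le\|G(x)-G(x')\|+\|Jx-Jx'\|\le\kappa\|G(x)-G(x')\|.
\]
The iteration is (\textbf{ADA}) for $G$ with $L=1$, so Theorem~\ref{lin} applies.
\end{proof}

\section{Stability and Convergence Analysis for Monotone Pairs}\label{s4}

We say that a function $f$ with Lipschitz gradient $F$ is of {\it saddle type} if there is a self-adjoint linear operator $U$ with $U^2=Id$ such that
\begin{equation}\label{T}
\big|2f(x)-2f(y)-\ip{F(x)+F(y)}{x-y}\big|\le D(x,y):=\ip{F(x)-F(y)}{U(x-y)}
\end{equation}
for all $x,y\in\HH$. In particular, $D\ge0$ and
\begin{equation}\label{T2}
|f(x)-f(y)|\le\big(\|F(x)\|+\|F(y)\|\big)\|x-y\|.
\end{equation}
The operator $U$ will appear in the proofs but never in the algorithm.

The first lemma is a nonlinear form of the argument behind the Lyapunov inertia theorem \cite{OS}. Its last step is the classical computation showing that saddle operators are monotone \cite{Roc}.

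\begin{lemma}\label{hidden}
Let $F=\nabla f$ be Lipschitz. The following are equivalent:
\begin{itemize}
\item[(i)] $(F,v)$ is monotone for some bounded, linear, self-adjoint and injective $v$.
\item[(ii)] For some orthogonal decomposition $\HH=\HH_+\oplus\HH_-$, the function $f$ is convex along $\HH_+$ and concave along $\HH_-$.
\item[(iii)] $f$ is of saddle type.
\end{itemize}
\end{lemma}

\begin{proof}
Assume (i), and let $\HH_+$ and $\HH_-$ be the spectral subspaces of $v$ for $(0,\infty)$ and $(-\infty,0)$. They span $\HH$ because $v$ is injective. For $m\in\HH$ and $u\in\HH_+$, put $u_t:=e^{-tv}u$. By the spectral theorem, $u_t\to0$ as $t\to\infty$. Moreover,
\[
\frac d{dt}\big(f(m+u_t)+f(m-u_t)\big)=-\ip{F(m+u_t)-F(m-u_t)}{vu_t}\le0.
\]
Hence $f(m+u)+f(m-u)\ge2f(m)$, and the continuous function $f$ is convex along $\HH_+$. Applying this to $(-f,-v)$ completes (ii).

Assume (ii), and let $U:=\pm Id$ on $\HH_\pm$. Write $x-y=u_++u_-$ with $u_\pm\in\HH_\pm$. Passing through the point $y+u_-=x-u_+$, we get
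\[
2f(x)-2f(y)\le2\ip{F(x)}{u_+}+2\ip{F(y)}{u_-}=\ip{F(x)+F(y)}{x-y}+D(x,y).
\]
Exchanging $x$ and $y$ gives \eqref{T}. Finally, (iii) implies (i) with $v=U$.
\end{proof}

To an oriented segment from $m-u$ to $m+u$ we attach the {\it data} $(m,u,g,h,d)$, where
\[
g:=\frac{F(m+u)+F(m-u)}2,\qquad h:=\frac{F(m+u)-F(m-u)}2,\qquad d:=\ip h{Uu}\ge0.
\]
We call $d$ the {\it defect} of the segment. The next lemma says that near a segment of small defect, $F$ behaves like an affine map with self-adjoint linear part.

\begin{lemma}\label{seg}
Let $f$ be of saddle type with $1$-Lipschitz gradient $F$. Let $(m,u,g,h,d)$ and $(m',u',g',h',d')$ be the data of two segments. Then:
\begin{itemize}
\item[(a)] $\|F(m)-g\|\le2\sqrt d$.
\item[(b)] $|\ip{F(z)-g}u-\ip h{z-m}|\le\ip{F(z)-g}{U(z-m)}+3d$ for all $z\in\HH$.
\item[(c)] Both $|\ip{g'-g}u-\ip h{m'-m}|$ and $|\ip{h'}u-\ip h{u'}|$ are at most $3\|m'-m\|^2+4(d+d')$.
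\end{itemize}
\end{lemma}

\begin{proof}
For every $z$ we have
\begin{equation}\label{avg}
0\le D(z,m+u)+D(z,m-u)=2\ip{F(z)-g}{U(z-m)}+2d.
\end{equation}
Put $w:=F(m)-g$ and $z:=m-Uw/2$. Then $\|F(z)-F(m)\|\le\|w\|/2$, so the inner product in \eqref{avg} is at most $-\|w\|^2/4$. This proves (a).

Now sum \eqref{T} around the triangle with vertices $m-u$, $m+u$, $z$. The values of $f$ cancel, and we obtain
\[
2\,|\ip{F(z)-g}u-\ip h{z-m}|\le D(z,m+u)+D(z,m-u)+4d.
\]
Together with \eqref{avg}, this is (b).

Finally, apply (b) to $z=m'\pm u'$ and average the two inequalities. Both quantities in (c) are then bounded by $\ip{g'-g}{U(m'-m)}+d'+3d$. By (a),
\begin{equation}\label{gg}
\|g'-g\|\le\|m'-m\|+2\sqrt d+2\sqrt{d'}.
\end{equation}
Hence $\ip{g'-g}{U(m'-m)}\le3\|m'-m\|^2+d+d'$, and (c) follows.
\end{proof}

We now describe the algorithm. Let $F=\nabla f$ be $1$-Lipschitz, fix $\lambda:=1/12$, and consider the upper and lower Moreau envelopes
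\[
f^+(q):=\max_a\Big\{f(a)-\frac{\|a-q\|^2}{2\lambda}\Big\},\qquad
f^-(q):=\min_b\Big\{f(b)+\frac{\|b-q\|^2}{2\lambda}\Big\}.
\]
The first problem is strongly concave and the second is strongly convex. Their solutions $a(q)$ and $b(q)$ satisfy
\begin{equation}\label{AB}
\begin{aligned}
a(q)&=q+\lambda A(q),&\qquad A(q)&:=F(a(q))=\nabla f^+(q),\\
b(q)&=q-\lambda B(q),&\qquad B(q)&:=F(b(q))=\nabla f^-(q).
\end{aligned}
\end{equation}
It follows that $A$ and $B$ are $\frac{12}{11}$-Lipschitz and that $\|A(q)\|,\|B(q)\|\le\frac{12}{11}\|F(q)\|$. The quadratic bounds on $f$ at $q$ give
\begin{equation}\label{env}
\tfrac1{26}\|F(q)\|^2\le\pm\big(f^\pm(q)-f(q)\big)\le\tfrac1{22}\|F(q)\|^2.
\end{equation}

For a {\it chain} $\mathbf q=(q_0,\dots,q_T)\in\HH^{T+1}$, define its {\it action} by $\cA(\mathbf q):=\sum_{i=0}^{T-1}\mathcal L(q_i,q_{i+1})$, where
\[
\mathcal L(q,q'):=\frac{\|q'-q\|^2}{4\lambda}+\frac{2f^+(q)-f^-(q)}3+\frac{f^+(q')-2f^-(q')}3.
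\]
The action penalizes large gradients and long links, and it rewards an increase of $f$ along the chain. It resembles the functionals of minimum action methods \cite{ERV}. Its gradient is $30$-Lipschitz, since the quadratic part contributes at most $2/\lambda=24$ and the envelopes at most $24/11$.

Given $z\in\HH$, an integer $T\ge1$ and a tolerance $\eta>0$, the {\it Chain Algorithm} starts from $\mathbf q=(z,\dots,z)$ and repeats the following step:
\[
(\textbf{CA}):\qquad
\begin{cases}
\text{compute $\widetilde{\mathbf r}$ with }\|\widetilde{\mathbf r}-\nabla\cA(\mathbf q)\|\le\eta/8;\\
\text{if }\|\widetilde{\mathbf r}\|\le\eta/2,\text{ return }q_0;\text{ otherwise replace $\mathbf q$ by }\mathbf q-\widetilde{\mathbf r}/30.
\end{cases}
\]

\begin{lemma}\label{halve}
There is an absolute constant $c_1>0$ with the following property. Let $f$ be of saddle type with $1$-Lipschitz gradient $F$. Suppose that, for some $K\ge1$ and $\tau\ge0$,
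\begin{equation}\label{growth}
|f(x)-f(y)|\le K\big(\tau+\|F(x)\|+\|F(y)\|\big)^2\quad\text{for all }x,y\in\HH.
\end{equation}
Let $z\in\HH$ and $\Gamma>0$ satisfy $\Gamma\ge\max\{\tau,\|F(z)\|\}$. Then \textbf{(CA)} with $T:=\lceil900K\rceil$ and $\eta:=c_1\Gamma T^{-3/2}$ returns a point $q_0$ with
\[
\|F(q_0)\|\le\Gamma/2.
\]
It can be carried out with at most $CK^5\log(2K)$ evaluations of $F$ with error $\delta\le c\,\Gamma K^{-2}$.
\end{lemma}

\begin{proof}
For a chain $\mathbf q$, let $a_i,b_i,A_i,B_i$ be the values of the maps \eqref{AB} at $q_i$, and put
\[
p_i:=\frac{q_{i+1}-q_i}{2\lambda},\qquad t_i:=A_i-B_i,\qquad
\Lambda^2:=\sum_{i=0}^{T-1}\|p_i\|^2+\sum_{i=0}^T\big(\|A_i\|^2+\|B_i\|^2\big).
\]

{\it Step 1: termination and cost.} With $s:=\|q'-q\|$, we have
\[
\tfrac13\big(f(q')-f(q)\big)\le\tfrac13\|F(q)\|s+\tfrac16s^2\le\tfrac1{72}\|F(q)\|^2+\tfrac{13}6s^2.
\]
By \eqref{env}, it follows that
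\[
\mathcal L(q,q')\ge\tfrac1{50}\big(\|q'-q\|^2+\|F(q)\|^2+\|F(q')\|^2\big),\qquad\mathcal L(z,z)\le\tfrac1{11}\Gamma^2.
\]
Thus $0\le\Lambda^2\le C\cA(\mathbf q)$, and initially $\cA\le T\Gamma^2$. At a nonterminal step, the error in $\widetilde{\mathbf r}$ is at most $\|\widetilde{\mathbf r}\|/4$. So $\cA$ decreases by at least $\|\widetilde{\mathbf r}\|^2/120\ge\eta^2/480$. Hence there are at most $480\,T^4/c_1^2$ such steps, and throughout the run
\begin{equation}\label{Lam}
\Lambda\le C\sqrt T\,\Gamma.
\end{equation}
To obtain $\widetilde{\mathbf r}$, it suffices to know each $A_i$ and $B_i$ to accuracy $c\eta/\sqrt T=cc_1\Gamma T^{-2}$. These vectors are the fixed points of the $\frac1{12}$-contractions $w\mapsto F(q_i\pm\lambda w)$, and their norms are at most $\Lambda$. Once $c_1$ is fixed, $C\log T$ iterations from $w=0$ reach this accuracy, provided $\delta\le c\Gamma T^{-2}$. This gives the stated cost.

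From now on $\mathbf q$ is the final chain and $\mathbf r=(r_0,\dots,r_T):=\nabla\cA(\mathbf q)$, so that $\|\mathbf r\|\le\eta$. For $0\le i<T$, define
\[
\xi_i:=p_i+B_i,\qquad\xi_i':=p_i+A_{i+1},\qquad\zeta_i:=A_i-p_i,\qquad\zeta_i':=B_{i+1}-p_i.
\]
The partial gradients of $\mathcal L$ at $(q_i,q_{i+1})$ are $-n_i$ and $n_i'$, where
\[
n_i:=\tfrac13(\xi_i-2\zeta_i),\qquad n_i':=\tfrac13(\xi_i'-2\zeta_i').
\]
Consequently $r_0=-n_0$, $r_T=n_{T-1}'$, and for $0<i<T$,
\begin{equation}\label{EL}
r_i=n_{i-1}'-n_i=\xi_{i-1}'-\xi_i=\zeta_i-\zeta_{i-1}'=p_{i-1}-p_i+t_i.
\end{equation}
Consider the segment from $b_i$ to $a_{i+1}$ and the segment from $a_i$ to $b_{i+1}$. We mark their data by $+$ and $-$, respectively. By \eqref{AB},
\begin{equation}\label{data}
\begin{gathered}
u_i^+=\tfrac\lambda2(\xi_i+\xi_i'),\qquad h_i^+=\tfrac12(\xi_i'-\xi_i),\qquad
u_i^-=-\tfrac\lambda2(\zeta_i+\zeta_i'),\qquad h_i^-=\tfrac12(\zeta_i'-\zeta_i),\\
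m_i^+-m_i^-=\lambda(h_i^++h_i^-).
\end{gathered}
\end{equation}

{\it Step 2: the defects are small.} Let $Q(\xi,\zeta):=\ip\xi{U\xi}-4\ip\zeta{U\zeta}$. Since $U$ is self-adjoint, \eqref{data} gives
\[
\frac4\lambda\big(d_i^++4d_i^-\big)=Q(\xi_i',\zeta_i')-Q(\xi_i,\zeta_i).
\]
We sum over $i$ and group the terms by nodes. At an interior node, \eqref{EL} shows that
\[
Q(\xi_{i-1}',\zeta_{i-1}')-Q(\xi_i,\zeta_i)=\ip{Ur_i}{\xi_{i-1}'+\xi_i+4\zeta_{i-1}'+4\zeta_i}.
\]
Since $Q(\xi,\zeta)=\ip{U(\xi-2\zeta)}{\xi+2\zeta}$, the two end terms are
\[
-Q(\xi_0,\zeta_0)=3\ip{Ur_0}{\xi_0+2\zeta_0},\qquad
Q(\xi_{T-1}',\zeta_{T-1}')=3\ip{Ur_T}{\xi_{T-1}'+2\zeta_{T-1}'}.
\]
All defects are nonnegative, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{def}
\sum_i(d_i^++d_i^-)\le C\|\mathbf r\|\Lambda.
\end{equation}

{\it Step 3: the chain is almost straight, and $F$ is almost constant along it.} Put $\chi_i:=g_i^+-g_i^-$. The definitions give
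\begin{equation}\label{tt}
t_{i+1}=h_i^+-h_i^-+\chi_i,\qquad t_i=h_i^+-h_i^--\chi_i,
\end{equation}
as well as $3(n_i'-n_i)=2h_i^+-4h_i^-$ and $3(n_i'+n_i)=(2u_i^++4u_i^-)/\lambda$. By Lemma~\ref{seg}(c) and \eqref{data},
\[
\big|\ip{\chi_i}{u_i^\pm}-\lambda\ip{h_i^\pm}{h_i^++h_i^-}\big|\le3\lambda^2\|h_i^++h_i^-\|^2+4(d_i^++d_i^-).
\]
Dropping the index $i$ on the right-hand side and recalling that $\lambda=1/12$, we deduce that
\begin{align*}
3\big(\ip{n_i'}{t_{i+1}}-\ip{n_i}{t_i}\big)
&=\ip{2h^+-4h^-}{h^+-h^-}+\tfrac1\lambda\ip{2u^++4u^-}\chi\\
&\ge\ip{2h^+-4h^-}{h^+-h^-}+\ip{2h^++4h^-}{h^++h^-}\\
&\qquad-\tfrac32\|h^++h^-\|^2-288(d^++d^-)\\
&=4\|h^+\|^2+8\|h^-\|^2-\tfrac32\|h^++h^-\|^2-288(d^++d^-)\\
&\ge\|h^+\|^2+\|h^-\|^2-288(d^++d^-).
\end{align*}
The left-hand sides sum to $3\sum_{i=0}^T\ip{r_i}{t_i}\le C\|\mathbf r\|\Lambda$. Together with \eqref{def}, this gives
\[
\sum_i\big(\|h_i^+\|^2+\|h_i^-\|^2\big)\le C\|\mathbf r\|\Lambda.
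\]
A bound of the same form holds for $\sum\|\chi_i\|^2$ by \eqref{gg}, \eqref{data} and \eqref{def}. It then holds for $\sum\|t_i\|^2$ by \eqref{tt}. It also holds for $\sum\|r_i\|^2$, because $\|\mathbf r\|\le C\Lambda$. By the Cauchy--Schwarz inequality and \eqref{Lam},
\[
\sum_i\|h_i^-\|+\sum_i\|t_i\|+\sum_i\|r_i\|\le C\sqrt{T\eta\Lambda}\le C\sqrt{c_1}\,\Gamma.
\]
Now put $w:=B_0$ and use the identities
\[
B_{i+1}-B_i=2h_i^-+t_i,\qquad p_i-p_{i-1}=t_i-r_i,\qquad p_0=\tfrac13w+\tfrac23t_0-r_0.
\]
If $c_1$ is a sufficiently small absolute constant, they give, with $\omega:=\Gamma/100$,
\begin{equation}\label{straight}
\|B_T-w\|\le\omega,\qquad\|p_i-\tfrac13w\|\le\omega\quad(0\le i<T).
\end{equation}

{\it Step 4: the gradient is small.} Suppose that $\|w\|>\Gamma/4$. Then $\omega\le\|w\|/25$ and $\tau\le4\|w\|$. By \eqref{straight},
\[
b_T-b_0=2\lambda\sum_ip_i-\lambda(B_T-B_0)=\frac T{18}(w+w')\quad\text{with }\|w'\|\le5\omega.
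\]
Recall that $F(b_0)=w$ and $F(b_T)=B_T$. By \eqref{T},
\[
f(b_T)-f(b_0)\ge\ip w{b_T-b_0}-\omega\|b_T-b_0\|\ge\frac T{18}\Big(\frac45-\frac6{125}\Big)\|w\|^2\ge\frac T{24}\|w\|^2.
\]
On the other hand, \eqref{growth} bounds the left-hand side by $K(\tau+2\|w\|+\omega)^2\le37K\|w\|^2$. This contradicts $T\ge900K$. Hence $\|w\|\le\Gamma/4$, and
\[
\|F(q_0)\|\le\|F(b_0)\|+\|q_0-b_0\|=(1+\lambda)\|w\|\le\Gamma/2.\qedhere
\]
\end{proof}

A function of saddle type need not satisfy \eqref{growth}. The following regularization enforces this condition without using the kernel. For $0<\theta\le1$, define on $\HH\times\HH$
\begin{equation}\label{reg}
f_\theta(a,b):=f(a)+\theta f(-a)-f(b)-\theta f(-b)+\theta^2\ip ab.
\end{equation}
The last term plays the role of $\epsilon v$. The reflected terms keep the defects of the segments from $-a$ to $a$ and from $-b$ to $b$ under control.

\begin{lemma}\label{tik}
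Let $f$ be of saddle type with $1$-Lipschitz gradient $F$, and let $F(x^*)=0$ for some $x^*$ with $\|x^*\|\le1$. Then $f_\theta$ is of saddle type with $3$-Lipschitz gradient. For all $a,b\in\HH$, with $\nu:=1+\theta^{-2}\|\nabla f_\theta(a,b)\|$, we have
\[
\|(a,b)\|\le C\nu/\theta\qquad\text{and}\qquad\|F(a)\|\le C\theta\nu^2.
\]
\end{lemma}

\begin{proof}
Each of the five terms in \eqref{reg} satisfies \eqref{T} with the operator $(a,b)\mapsto(Ua,-Ub)$; for the bilinear term, both sides vanish. Hence $f_\theta$ satisfies \eqref{T} too. With $\widehat F(a):=F(a)-\theta F(-a)$, its gradient is
\[
(r_a,r_b)=\big(\widehat F(a)+\theta^2b,\ -\widehat F(b)+\theta^2a\big),
\]
which is Lipschitz with constant $1+\theta+\theta^2\le3$.

Let $(0,a,g_a,h_a,d_a)$ and $(0,b,g_b,h_b,d_b)$ be the data of the segments from $-a$ to $a$ and from $-b$ to $b$. Then
\begin{equation}\label{hat}
\widehat F(a)=(1-\theta)F(a)+2\theta h_a=(1+\theta)F(a)-2\theta g_a=(1-\theta)g_a+(1+\theta)h_a,
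\end{equation}
and likewise for $b$. Put
\[
G:=\|(r_a,r_b)\|,\qquad Z:=\|(a,b)\|,\qquad d:=d_a+d_b,\qquad X:=1+\theta Z+G(1+Z)/\theta.
\]

We first bound the defects. Since $D(a,x^*)\ge0$, we have $\ip{F(a)}{Ua}\ge-\|F(a)\|$, and likewise for $b$. The first identity in \eqref{hat} therefore gives
\[
GZ\ge\ip{r_a}{Ua}-\ip{r_b}{Ub}=\ip{\widehat F(a)}{Ua}+\ip{\widehat F(b)}{Ub}\ge2\theta d-\|F(a)\|-\|F(b)\|.
\]
By Lemma~\ref{seg}(a) and $\|F(0)\|\le1$, we have $\|g_a\|,\|g_b\|\le1+2\sqrt d$. The second identity in \eqref{hat} then yields
\[
\|F(a)\|,\ \|F(b)\|\le G+\theta^2Z+2\theta(1+2\sqrt d).
\]
Combining the last two displays, we get $d\le2X+4\sqrt d$. Since $X\ge1$ and $h_a=F(a)-g_a$, it follows that
\begin{equation}\label{X}
d\le CX,\qquad\|F(a)\|\le C\theta X,\qquad\|g_a\|+\|h_a\|\le CX,
\end{equation}
with the same bounds for $b$.

Next we bound $Z$. Lemma~\ref{seg}(b) with $z=x^*$ gives
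\[
|\ip{g_a}a|\le\|h_a\|+\|g_a\|+3d_a\le CX,
\]
and similarly $|\ip{g_b}b|\le CX$. The two segments have the same midpoint, so Lemma~\ref{seg}(c) gives
\[
|\ip{g_a-g_b}a|\le4d,\qquad|\ip{g_a-g_b}b|\le4d,\qquad|\ip{h_a}b-\ip{h_b}a|\le4d.
\]
By the third identity in \eqref{hat}, we conclude that $|\ip{\widehat F(a)}b-\ip{\widehat F(b)}a|\le CX$. Therefore
\[
\theta^2Z^2=\ip{r_a}b+\ip{r_b}a-\ip{\widehat F(a)}b+\ip{\widehat F(b)}a\le GZ+CX\le CX.
\]
Finally, $X\le\nu(1+\theta Z)$ and $\nu\ge1$. Hence $\theta Z\le C\nu$ and $X\le C\nu^2$. In view of \eqref{X}, this proves the lemma.
\end{proof}

\begin{theorem}\label{poly}
Suppose that $F=\nabla f$ is $L$-Lipschitz, that $S\ne\varnothing$, and that $(F,v)$ is monotone for some bounded, linear, self-adjoint and injective $v$. Let $x_0\in\HH$. Then the following assertions hold, with deterministic algorithms that use no information about $v$:
\begin{itemize}
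\item[(a)] Let $F$ have a zero within distance $R$ of $x_0$, let $0<\epsilon\le LR$, and put $M:=LR/\epsilon$. Given $x_0,L,R,\epsilon$, one can find $x$ with $\|F(x)\|\le\epsilon$ using at most
\[
CM^{15}\log^2(2M)
\]
evaluations of $F$ with error $\delta\le c\,\epsilon M^{-7}$. If $F^{-1}$ is R-continuous at $0$ with modulus function $\rho$ and radius at least $\epsilon$, then also $d(x,S)\le\rho(\epsilon)$.

\item[(b)] Let $F^{-1}$ be globally R-Lipschitz continuous at $0$ with modulus $1/\mu$, where $\kappa:=L/\mu\ge1$. Let $\Gamma\ge\|F(x_0)\|$ and $0<\epsilon\le\Gamma$. Given $x_0,L,\mu,\Gamma,\epsilon$, one can find $x$ with $\mu\,d(x,S)\le\|F(x)\|\le\epsilon$ using at most
\[
C\kappa^5\log(2\kappa)\log(2\Gamma/\epsilon)
\]
evaluations of $F$ with error $\delta\le c\,\epsilon\kappa^{-2}$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{hidden}, $f$ is of saddle type.

(a) Replace $f$ by $x\mapsto f(x_0+Rx)/(LR^2)$. We may thus assume that $x_0=0$ and $L=R=1$. The target residual becomes $1/M$, and the errors become at most $cM^{-8}$.

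For $0<\theta\le1$, put $\phi:=f_\theta/3$. By Lemma~\ref{tik}, $\phi$ is of saddle type with $1$-Lipschitz gradient, and
\[
\|z\|\le C\theta^{-3}\big(\theta^2+\|\nabla\phi(z)\|\big)\quad\text{for all }z\in\HH\times\HH.
\]
By \eqref{T2}, $\phi$ satisfies \eqref{growth} with $K=C\theta^{-3}$ and $\tau=\theta^2$. Moreover, $\|\nabla\phi(0)\|\le1$. Four evaluations of $F$ with error $\delta$ give one evaluation of $\nabla\phi$ with error at most $\delta$.

Apply Lemma~\ref{halve} to $\phi$ with $\Gamma=1,\frac12,\frac14,\dots$, for as long as $\Gamma\ge\theta^2$. The first run starts at $0$, and each later run starts at the previous output. The final output $(a,b)$ satisfies $\|\nabla\phi(a,b)\|\le\theta^2$. The total number of evaluations is at most $C\theta^{-15}\log^2(2/\theta)$, and errors up to $c\theta^8$ are admissible in every run. Lemma~\ref{tik}, with $\nu\le4$, gives $\|F(a)\|\le C\theta$. It remains to take $\theta$ equal to a sufficiently small absolute multiple of $1/M$ and to return $a$. The distance estimate follows from the definition of R-continuity.

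(b) Dividing $f$ by $L$, we may assume that $L=1$, so that $d(x,S)\le\kappa\|F(x)\|$ for all $x$. By \eqref{T2}, $f$ takes a constant value $f^*$ on $S$, and
\[
|f(x)-f^*|\le\|F(x)\|\,d(x,S)\le\kappa\|F(x)\|^2.
\]
Thus \eqref{growth} holds with $K=\kappa$ and $\tau=0$. Apply Lemma~\ref{halve} to $f$ repeatedly, halving $\Gamma$ each time, until $\Gamma\le\epsilon$.
\end{proof}

\begin{remark}
Part (a) can be read as a stability statement for a fixed error level $0<\delta\le LR$. The residual $C(LR)^{7/8}\delta^{1/8}$ is attainable, whatever the dimension and the kernel. Unlike the stability theorem of \cite{LMT}, this does not involve the operator $F+\epsilon v$ or its warped resolvent. In exchange, it is restricted to Lipschitz gradients and to injective self-adjoint linear kernels.
\end{remark}

\section{Concluding Remarks and Future Research}\label{s5}

For Lipschitz gradient equations, we have identified two classes in which pair monotonicity can be exploited without constructing a kernel: strongly monotone pairs with any Lipschitz kernel, and monotone pairs with a bounded, linear, self-adjoint and injective kernel. In both classes, dimension-free polynomial complexity and stability under small nondiminishing errors follow from the existence of the kernel and, in the second class, of a zero. By Example~\ref{ex1}, neither result extends to nongradient operators. By Example~\ref{ex2}, Theorem~\ref{poly}(a) does not extend to nonlinear bi-Lipschitz kernels.

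Two questions remain open. The first concerns the optimal exponents. We do not know whether $\kappa^2$ in Theorem~\ref{lin} can be replaced by $\kappa$, as it can for quadratic functions by using a different method, and we have not tried to minimize the exponent $15$. The second concerns merely monotone pairs whose kernel is linear and invertible but not self-adjoint. They include functions that are convex--concave with respect to an unknown nonorthogonal splitting. For these, the telescoping identity in Step~2 of the proof of Lemma~\ref{halve} is no longer available.

\end{document}
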